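# When does gradient-free optimisation via integration go uphill?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Andrieu, Chopin, Fincato and Gerber minimises an irregular function $l$ by taking descent steps on Gaussian smoothings of $l$ whose variance decreases to zero. We ask whether the decrease of the variance can undo the descent. We show that it can. In dimension at least two, under the assumptions of their convergence theorem, there are coercive objectives for which $l(\theta_n)\to+\infty$ from every initial point in a prescribed ball. We then determine exactly when this is possible. Climbing is excluded for all initial points if and only if the modulus of continuity satisfies the Dini condition. It is excluded for almost all initial points if and only if the *square* of the modulus satisfies that condition. In both cases we find the worst rate of ascent. A logarithmic damping of the steps, for which we give the exact threshold, or a perturbation smaller than any power of $n$, makes the smoothed values converge almost surely, even for discontinuous objectives.

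**Keywords:** Model-based search, Gaussian smoothing, Stability, Dini conditions, Heat equation

Our conventions are collected in Appendix A.

## 1 Introduction

### 1.1 Motivation

Let $l\colon\mathbb R^d\to\mathbb R$ be bounded below and let $\pi_{\theta,\gamma}$ be the density of $\mathcal N(\theta,\gamma I)$. Andrieu et al. (2024) propose to minimise $l$ by moving from $\theta_n$ to the mean of the posterior $\tilde\pi_{n+1}\propto e^{-l}\pi_{\theta_n,\gamma_n}$, where $\gamma_n\downarrow0$. Andrieu et al. (2025) also allow a move of only a fraction $\kappa_n$ of the way to this mean. In terms of the Laplace functionals
$$
l_\gamma(\theta):=-\log\int e^{-l(x)}\pi_{\theta,\gamma}(x)\,\mathrm dx,\qquad l_n:=l_{\gamma_n},
$$
the algorithm is the gradient recursion
$$
\theta_{n+1}=T_n(\theta_n):=\theta_n-\kappa_n\gamma_n\nabla l_n(\theta_n),\qquad n\ge1. \tag{1}
$$
Throughout, $\gamma_n=n^{-\beta}$ with $\beta\in(0,1)$. The sequence $\kappa_n\in(0,1]$ is non-increasing, and $n^\alpha\kappa_n$ is non-decreasing for some $\alpha\in[0,1-\beta)$. The original algorithm corresponds to $\kappa_n\equiv1$.

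For that algorithm, Andrieu et al. (2024, Theorem 1) prove that $\liminf_n\|\nabla l_n(\theta_n)\|=0$ when $l$ is strongly lower semi-continuous and
$$
|l(\theta)-l(\theta')|\le C_l+C_l\|\theta-\theta'\|^2,\qquad\theta,\theta'\in\mathbb R^d. \tag{2}
$$
Their proof weighs two effects. The move from $\theta_n$ to $\theta_{n+1}$ lowers $l_n$, while replacing $l_n$ by $l_{n+1}$ raises the value by at most $O(1/n)$. The second bound is not summable, so it leaves room for $l(\theta_n)$ to grow like $\log n$.

One might expect this to be an artefact of the proof. Indeed, the maximum principle shows that reducing the variance cannot raise $l_\gamma$ at a local minimum, and gradient methods rarely stay near other critical points. Our aim is to find out whether the algorithm really can climb, from how many initial points, and how fast.

### 1.2 Main results

A *modulus* is a non-decreasing function $\omega\colon(0,1]\to(0,1]$ such that $\omega(r)/r$ is non-increasing. We do not require $\omega(0+)=0$. Let $\mathcal L_\omega$ be the set of lower-bounded Borel functions for which, for some $C_l<\infty$,
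$$
|l(\theta)-l(\theta')|\le C_l\,\omega(\|\theta-\theta'\|)\qquad\text{whenever }0<\|\theta-\theta'\|\le1 .
$$
For $\omega\equiv1$ this condition is equivalent to (2), and we denote the class by $\mathcal L_1$. It contains every bounded Borel function, and in particular the AUC risk. Put $\omega_k:=\omega(\sqrt{\gamma_k})$ and
$$
S^{(1)}_n:=\sum_{k\le n}\frac{\omega_k}{k},\qquad S^{(2)}_n:=\sum_{k\le n}\frac{\kappa_k\,\omega_k^2}{k}.
$$

**Definition 1.** A sequence $(\theta_n)$ *settles* if $l_n(\theta_n)$ has a finite limit and $\sum_n\kappa_n\gamma_n\|\nabla l_n(\theta_n)\|^2<\infty$.

We shall see that $|l_n-l|\le C\omega_n$. Hence $l(\theta_n)$ is bounded along a sequence that settles, and converges if $\omega(0+)=0$. If $l$ is coercive, such a sequence is bounded. It then has a convergent subsequence along which $\nabla l_n(\theta_n)\to0$, and so produces a candidate local minimum in the sense of Andrieu et al. (2024).

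**Theorem 1.** *Let $l\in\mathcal L_\omega$ and let $(\theta_n)$ be given by (1).*

1. *For every $\theta_1$, $l(\theta_n)=O(S_n^{(1)})$, and the sequence settles if $S^{(1)}_\infty<\infty$.*
2. *For Lebesgue-almost every $\theta_1$, $l(\theta_n)=O(S_n^{(2)})$, and the sequence settles if $S^{(2)}_\infty<\infty$.*

Both bounds are attained, for every modulus and every admissible schedule.

**Theorem 2.** *Let $d\ge2$.*

1. *If $S^{(1)}_\infty=\infty$, there exist a continuous coercive $l\in\mathcal L_\omega$ and a point $\theta_1$ such that $\liminf_n l(\theta_n)/S_n^{(1)}>0$.*
2. *If $S^{(2)}_\infty=\infty$ and $K\subset\mathbb R^d$ is bounded, there exists a continuous coercive $l\in\mathcal L_\omega$ such that $\liminf_n l(\theta_n)/S_n^{(2)}>0$ for every $\theta_1\in K$.*

In particular, the original algorithm can have $l(\theta_n)\ge c\log n$ for all large $n$, from all points of a given ball, on an objective satisfying every assumption of its convergence theorem. The two theorems immediately give the following thresholds.

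**Corollary 1.** *Let $d\ge2$. In each row of the table, the iterates are bounded for every coercive $l\in\mathcal L_\omega$, from the indicated initial points, if and only if the stated condition holds. The same condition characterises settling for every $l\in\mathcal L_\omega$.*

| Setting | Initial points | Condition |
|---|---|---|
| any $(\kappa_n)$ | all | $\int_0^1\omega(r)\,\mathrm dr/r<\infty$ |
| $\kappa_n\equiv1$ | almost all | $\int_0^1\omega(r)^2\,\mathrm dr/r<\infty$ |
| $\omega\equiv1$ | almost all | $\sum_n\kappa_n/n<\infty$ |

**Example 1.** Let $\kappa_n\equiv1$ and $\omega(r)=\log(e/r)^{-p}$. For $1/2<p\le1$ the algorithm can climb to infinity, but only from a null set. For $0\le p\le1/2$ it can do so from a whole ball. On the full class $\mathcal L_1$, a random initial point with a density and a damping of order $(\log n)^{-p}$ suffice when $p>1$, but not when $p\le1$.

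Our last result shows that the undamped algorithm needs no continuity at all if it is slightly perturbed.

**Theorem 3.** *Let $l\in\mathcal L_1$, $\kappa_n\equiv1$ and $\theta_{n+1}=T_n(\theta_n)+\sigma_n\xi_n$, where the $\xi_n$ are independent and uniform on the unit ball. Assume that $\exp(-n^{1/6})\le\sigma_n\le1/n$ for all large $n$. Then, for every $\theta_1$, the sequence settles almost surely.*

### 1.3 Connection with volume

The reason why almost every initial point behaves better is the following. By the heat equation, the increase of $l_\gamma$ caused by reducing the variance is essentially $\frac{\beta}{2n}\operatorname{tr}H$, where $H=-\gamma\nabla^2l_\gamma$. The Jacobian matrix of the update is $I+\kappa H$. To first order in $\kappa H$, the value therefore rises exactly where the algorithm expands volume.

Volume cannot expand for long, because the updates are injective and have bounded displacement. What remains is the difference between $\operatorname{tr}(\kappa H)$ and $\log\det(I+\kappa H)$. This difference is quadratic in $\kappa H$, and it produces the sum $S_n^{(2)}$.

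The construction for Theorem 2 exploits the same difference. The iterates are led along a line across which the curvature alternates in sign. Since $(1-h)(1+h)<1$, the line can attract them although it is a ridge on average.

### 1.4 Links to earlier work

The closest works are Andrieu et al. (2024, 2025), whose convergence theorems concern the gradients $\nabla l_n(\theta_n)$. Part 1 of Theorem 1 is their descent argument with the dependence on $\omega$ made explicit, and we include it for comparison. Miasojedow and Zakrzewski (2026) study a stochastic method for Borel objectives with a compactly supported kernel. Their bounds contain the same logarithmic cost of changing the smoothing scale, and they assume that the objective or the iterates are bounded. To our knowledge, it had not been determined for (1) whether this cost is ever paid, nor when it can be removed.

Patel and Berahas (2022) construct divergent runs of gradient descent on a fixed function whose gradient is only locally Lipschitz. The phenomenon here is different, since every step of (1) decreases the function on which it is taken.

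Several of our tools come from elsewhere. The heat equation is the basis of scale-space theory (Koenderink, 1984) and is used in Gaussian homotopy methods (Iwakiri et al., 2022). Duvenaud et al. (2016) follow the log-determinant of gradient steps in order to estimate the entropy of the iterates. The coupling in the proof of Theorem 3 is adapted from Jin et al. (2017). Our construction is reminiscent of the chain of saddle points of Du et al. (2017), and of alternating-gradient focusing in particle accelerators (Courant et al., 1952).

### 1.5 Organisation of the paper

Section 2 establishes a refined descent lemma for Laplace functionals. Theorems 1, 2 and 3 are proved in Sections 3, 4 and 5. Section 6 lists questions that we leave open.

## 2 Laplace functionals

### 2.1 Derivative estimates

For $\gamma\in(0,1]$, let $Z$ have density proportional to $e^{-l(\theta+\sqrt\gamma z)}\phi(z)$. Differentiating the Gaussian kernel gives
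$$
v_\gamma(\theta):=-\sqrt\gamma\,\nabla l_\gamma(\theta)=\mathbb E[Z],\qquad 
H_\gamma(\theta):=-\gamma\nabla^2l_\gamma(\theta)=\operatorname{Var}(Z)-I .
$$

**Lemma 1.** *Let $l\in\mathcal L_\omega$. The following hold uniformly in $\theta\in\mathbb R^d$ and $\gamma\in(0,1]$.*

1. *$|l_\gamma-l|+\|v_\gamma\|+\|H_\gamma\|\le C\omega(\sqrt\gamma)$, and $I+H_\gamma\succeq cI$.*
2. *The derivatives $\sqrt\gamma\,\partial_{\theta_i}$ and $\gamma\partial_\gamma$ of $v_\gamma$ and $H_\gamma$ are bounded.*
3. *$-\gamma\,\partial_\gamma l_\gamma=\frac12\big(\operatorname{tr}H_\gamma+\|v_\gamma\|^2\big)$.*

*Proof.* Cutting a segment into pieces of length at most $\sqrt\gamma$, we obtain
$$
|l(\theta+\sqrt\gamma z)-l(\theta)|\le C_l\,\omega(\sqrt\gamma)(1+\|z\|).
$$
Hence $f(z):=e^{l(\theta)-l(\theta+\sqrt\gamma z)}$ satisfies $|f(z)-1|\le C\omega(\sqrt\gamma)e^{C\|z\|}$ and $f(z)\ge e^{-C(1+\|z\|)}$. It follows that $\int f\phi=e^{l(\theta)-l_\gamma(\theta)}$ is bounded away from zero and equals $1+O(\omega(\sqrt\gamma))$. The density of $Z$ is therefore
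$$
\big\{1+O\big(\omega(\sqrt\gamma)e^{C\|z\|}\big)\big\}\phi(z). \tag{3}
$$
This gives the first estimate. By (3), the one-dimensional marginals of $Z$, in all directions, have uniformly bounded densities. Their variances are thus bounded below, which completes part 1.

The function $g=e^{-l_\gamma}$ solves $\partial_\gamma g=\frac12\Delta g$, and this is part 3. For a multi-index $m$, the ratio $\gamma^{|m|/2}\partial^m_\theta g/g$ is the expectation of a Hermite polynomial of $Z$, so it is bounded by (3). The algebra generated by these ratios contains the entries of $v_\gamma$ and $H_\gamma$. It is stable under $\sqrt\gamma\,\partial_{\theta_i}$ and, by the heat equation, under $\gamma\partial_\gamma$. This proves part 2. ∎

### 2.2 A refined descent lemma

Along a sequence $(\theta_n)$ we write $E_n:=l_n(\theta_n)$, $v_n:=v_{\gamma_n}(\theta_n)$ and $H_n:=H_{\gamma_n}(\theta_n)$. Note that $E_n\ge\inf l$ and $\|v_n\|^2=\gamma_n\|\nabla l_n(\theta_n)\|^2$.

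**Lemma 2.** *Let $l\in\mathcal L_1$ and $\theta_{n+1}=T_n(\theta_n)+\sqrt{\gamma_n}\,\varepsilon_n$, for arbitrary vectors $\varepsilon_n$. For all large $n$,*
$$
E_{n+1}\le E_n-\frac{\kappa_n}{4}\|v_n\|^2+\frac{\beta}{2n}\operatorname{tr}H_n+C\Big(\frac1{n^2}+\frac{\|\varepsilon_n\|^2}{\kappa_n}\Big). \tag{4}
$$

*Proof.* Let $s:=\kappa_nv_n+\varepsilon_n$, so that $\theta_{n+1}-\theta_n=\sqrt{\gamma_n}\,s$. The inequality $H_\gamma\succeq-I$ is the descent lemma of Andrieu et al. (2024). Since $\kappa_n\le1$, it gives
$$
l_n(\theta_{n+1})-E_n\le-\langle v_n,s\rangle+\frac{\|s\|^2}{2\kappa_n}=-\frac{\kappa_n}2\|v_n\|^2+\frac{\|\varepsilon_n\|^2}{2\kappa_n}.
$$
Next, $\log(\gamma_n/\gamma_{n+1})=\beta/n+O(n^{-2})$. Integrating part 3 of Lemma 1 with respect to $\log\gamma$, and using parts 1 and 2, we get
$$
E_{n+1}-l_n(\theta_{n+1})\le\frac\beta{2n}\big(\operatorname{tr}H_n+\|v_n\|^2\big)+\frac{C\|s\|}{n}+\frac C{n^2}.
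$$
Finally, $C\|s\|/n\le\kappa_n\|v_n\|^2/8+\|\varepsilon_n\|^2+C'/n^2$, and $\beta/(2n)\le\kappa_n/8$ for large $n$. ∎

## 3 Proof of Theorem 1

We use the following elementary fact repeatedly. If $F_n$ is bounded below and $F_{n+1}\le F_n-a_n+b_n$, with $a_n,b_n\ge0$ and $\sum b_n<\infty$, then $F_n$ converges and $\sum a_n<\infty$.

Part 1 follows from (4), because $\operatorname{tr}H_n\le C\omega_n$ and $|E_n-l(\theta_n)|\le C$. We prove part 2 in three steps.

*Step 1: volume.* By Lemma 1, $\nabla T_n=I+\kappa_nH_{\gamma_n}\succeq cI$. Thus $T_n$ is the gradient of a strictly convex function, and is injective. The map $\Phi_n\colon\theta_1\mapsto\theta_n$ is then also injective, and $\|\Phi_n(\theta_1)-\theta_1\|\le Cn$. Let
$$
L_n:=\log\det\nabla\Phi_n(\theta_1)=\sum_{k<n}\log\det(I+\kappa_kH_k).
$$
For every ball $B$, the change of variables formula gives
$$
\int_Be^{L_n}\,\mathrm d\theta_1=\operatorname{Leb}(\Phi_n(B))\le C_B\,n^d .
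$$
Hence $\sum_nn^{-d-2}e^{L_n}$ is finite for almost every $\theta_1$. Fix such a point. Then
$$
D_n:=(d+2)\log n-L_n\ge0\qquad\text{for all large }n.
$$

*Step 2: a Lyapunov function.* The eigenvalues of $\kappa_nH_n$ are $O(\kappa_n\omega_n)$ and lie in a fixed compact subset of $(-1,\infty)$. Therefore
$$
\kappa_n\operatorname{tr}H_n\le L_{n+1}-L_n+C\kappa_n^2\omega_n^2\le D_n-D_{n+1}+\frac{d+2}{n}+C\kappa_n^2\omega_n^2. \tag{5}
$$
Let $\tau_n:=\beta/(2n\kappa_n)$. Since $n^{1-\alpha}\tau_n$ is non-increasing, we have $\tau_n\le Cn^{\alpha-1}$ and $\tau_n-\tau_{n+1}\ge c\,\tau_{n+1}/(n+1)$. Put
$$
r_n:=\tau_nD_n,\qquad F_n:=E_n+r_n .
$$
Multiplying (5) by $\tau_n$ and inserting the result in (4), we obtain, for large $n$,
$$
F_{n+1}\le F_n-\frac{\kappa_n}4\|v_n\|^2-c\,\frac{r_{n+1}}{n+1}+C\,\frac{\kappa_n\omega_n^2}{n}+Cn^{\alpha-2}. \tag{6}
$$
As $E_n\le F_n$ for large $n$, this proves that $l(\theta_n)=O(S_n^{(2)})$.

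*Step 3: convergence.* Assume that $S^{(2)}_\infty<\infty$. By (6), $F_n$ converges, and so do the series $\sum\kappa_n\|v_n\|^2$ and $\sum r_n/n$. It remains to show that $r_n\to0$.

Since $|D_{n+1}-D_n|\le C\kappa_n$, we have $r_{n+1}\le\tau_nD_{n+1}\le r_n+C/n$ for large $n$. Suppose that $r_n\ge\eta\in(0,1)$ for infinitely many $n$. For each such large $n$, we have $r_k\ge\eta/2$ whenever $(1-c\eta)n\le k\le n$. These indices contribute at least $c\eta^2/2$ to $\sum r_k/k$, which contradicts the convergence of that series. Hence $E_n=F_n-r_n$ converges. ∎

## 4 Proof of Theorem 2

### 4.1 Overview

It is enough to take $d=2$. Indeed, adding the absolute values of further coordinates to $l$ does not change the recursion for the first two. We write $\theta=(x,y)$. The problem is translation invariant, so we may also translate $K$. We prove the two parts together, refer to them as Case 1 and Case 2, and write $S_n$ for the corresponding sum.

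The objective works like a flight of canal locks along the $x$-axis. The iterate waits in front of a closed gate. During the wait, an oscillation in $y$ becomes more visible as $\gamma_n$ decreases, and changes the level at which the iterate sits. The gate then opens, and a very small descent takes the iterate to the next lock.

In Case 1 every lock raises the iterate, which stays on the axis by symmetry. In Case 2 the locks alternately lower and raise it, in such a way that both a net gain in height and a net contraction towards the axis result.

There are three parameters, chosen in this order: a small absolute constant $a_*\le1/100$, a large time $n_0$, and a large integer $j_0$. In this section the constants $c,C$ depend only on $\alpha,\beta,\kappa_1$.

### 4.2 The objective

Gaussian smoothing at time $n$ multiplies $\cos(2^jy)$ by
$$
q_j(n):=\exp(-4^j\gamma_n/2),
$$
which increases with $n$. Let $W_j:=\{n:0.3\le q_j(n)\le0.7\}$. Since $q_{j+1}=q_j^4$ and $0.7^4<0.3$, the window $W_j$ ends before $W_{j+1}$ begins. On $W_j$ we have $\gamma_n\asymp4^{-j}$ and $n\asymp4^{j/\beta}$. For $j\ge j_0$ define
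$$
a_j:=a_*\,\omega(2^{-j}),\qquad 
\mu_j:=\begin{cases}a_j&\text{in Case 1},\\[2pt] \frac1{24}\,a_j^2\min_{n\in W_j}\kappa_n&\text{in Case 2},\end{cases}
$$
and let $J:=\{j\ge j_0:\mu_j\ge j^{-2}\}$.

The terms of $S_n$ with $4^{-j-1}<\gamma_k\le4^{-j}$ add up to at most $C\mu_j$, and $\sum_{j\ge j_0,\,j\notin J}\mu_j<\infty$. Hence, for a constant $C_{j_0}$,
$$
S_n\le C_{j_0}+C\sum_{j'\in J,\ j'\le j}\mu_{j'}\qquad\text{for }n\le\max W_{j+1}. \tag{7}
$$
In particular $\sum_{j\in J}\mu_j=\infty$.

We set
$$
l(x,y):=|y|-\log u(x,y),\qquad\text{with } u(x,y):=e^x\ \text{ for }x\le0 .
$$
The half-line $x\ge0$ is divided into consecutive *blocks*, one for each $j\in J$, in increasing order. At the ends of each block $u$ will not depend on $y$. Suppose that block $j$ starts at $x=p$, with $u(p,\cdot)\equiv A$. Write $a=a_j$, $\mu=\mu_j$, and
$$
M:=2j^5,\qquad\delta=\delta_j:=\frac1{3M},\qquad Q_i:=\frac13+i\delta\quad(0\le i\le M).
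$$
Note that $a\ge\mu\ge j^{-2}$, so that $\delta=o(\mu^2)$ as $j\to\infty$. Let $b_0=b_{M+1}=0$ and, for $1\le i\le M$,
$$
b_i:=-\mu\quad\text{in Case 1},\qquad b_i:=(-1)^{i+1}a-\mu\quad\text{in Case 2}.
$$
Define affine functions of $q$ by $w_0\equiv1$ and, for $0\le i\le M$,
$$
\begin{aligned}
w_{3i+1}(q)&:=w_{3i}(Q_i)+2a\,(q-Q_i),\\
w_{3i+2}(q)&:=w_{3i}(Q_i)+\delta^2+b_{i+1}(q-Q_i),\\
w_{3i+3}(q)&:=w_{3i+2}(q)+\delta^2 .
\end{aligned}
$$
The block is the interval $[p,p+3M+3]$. On it, let $w(x,q)$ be the piecewise linear interpolation in $x$ of the values $w(p+k,q)=w_k(q)$, and put
$$
u(x,y):=A\,w(x,\cos2^jy),\qquad b(x):=\partial_qw(x,q).
$$
The function $b$ is piecewise linear. Its values at $p+3i,\dots,p+3i+3$ are $b_i,\,2a,\,b_{i+1},\,b_{i+1}$. We set $b(x)=0$ for $x\le0$.

By induction, $w_{3i}(Q_i)=1+\delta\sum_{k=1}^ib_k+2i\delta^2$. Since $|b_i|\le3a/2$ and $\sum_{i=1}^Mb_i=-M\mu$, it follows that, for $j_0$ large,
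$$
|w(x,q)-1|\le5a\quad(|q|\le1),\qquad 
w_{3M+3}\equiv1-\frac\mu3+2(M+1)\delta^2\le1-\frac\mu4. \tag{8}
$$
In particular $u$ is positive, and is constant in $y$ at the end of the block, so the construction can continue.

**Lemma 3.** *The function $l$ is continuous and coercive, and belongs to $\mathcal L_\omega$ with a constant independent of $j_0$. If block $j$ ends at $p'$, then*
$$
l(x,y)\ge|y|-1+\frac14\sum_{j'\in J,\ j'\le j}\mu_{j'}\qquad\text{for }x\ge p'-1. \tag{9}
$$

*Proof.* By (8), $\log u$ is $1$-Lipschitz in $x$. In block $j$, for $0<|y-y'|\le1$, the two monotonicity properties of $\omega$ give
$$
|\log u(x,y)-\log u(x,y')|\le3a_j\min\{2,2^j|y-y'|\}\le\omega(|y-y'|).
$$
As $r\le\omega(r)/\omega(1)$, we obtain $l\in\mathcal L_\omega$. Inequality (9) follows from (8). Together with $u\le2$ and $l=|x|+|y|$ on $\{x\le0\}$, it gives coercivity. ∎

### 4.3 One step of the recursion

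For $Y\sim\mathcal N(y,\gamma)$, let
$$
f_\gamma(y):=\mathbb E\,e^{-|Y|},\qquad 
\chi_j(y):=\frac{\mathbb E[e^{-|Y|}\cos2^jY]}{f_\gamma(y)},\qquad 
U(x,y):=\frac{\mathbb E[e^{-|Y|}u(x,Y)]}{f_\gamma(y)} .
$$
Then $U=e^x$ for $x\le0$, $U=A\,w(x,\chi_j(y))$ in block $j$, and
$$
e^{-l_\gamma(x,y)}=f_\gamma(y)\int U(x',y)\,\pi_{x,\gamma}(x')\,\mathrm dx'. \tag{10}
$$
Let $\nu_{x,y}$ be the probability measure with density proportional to the integrand in (10). Since $\log U$ is $1$-Lipschitz in $x'$, the Cauchy–Schwarz inequality gives
$$
\nu_{x,y}\big(|x'-x|\ge\zeta\big)\le Ce^{-\zeta^2/(4\gamma)},\qquad \zeta>0. \tag{11}
$$

We need two further estimates. First, $f_\gamma''=f_\gamma-2\pi_{0,\gamma}$ and $f_\gamma\le1$. Hence, for $\gamma\le\gamma_{n_0}$,
$$
\gamma(\log f_\gamma)''(y)\le\gamma-2\gamma\pi_{0,\gamma}(y)\le-\sqrt\gamma/3\qquad\text{when }|y|\le\sqrt\gamma. \tag{12}
$$
Second, let $|y|\le\gamma$, $q=e^{-4^j\gamma/2}$ and $\psi(q):=2q\log(1/q)\in[0,1]$. Then, with absolute constants,
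$$
\chi_j(y)=q+O(\sqrt\gamma),\qquad\gamma\chi_j''(y)=-\psi(q)+O(\sqrt\gamma). \tag{13}
$$
To see this, use $|e^{-|Y|}-1|\le|Y|$ and differentiate the Gaussian kernel. For $m\le2$, this shows that $\gamma^{m/2}\partial_y^m$, applied to $f_\gamma-1$ or to $f_\gamma\chi_j-q\cos2^jy$, gives $O(\sqrt\gamma)$. Moreover, $\gamma^{m/2}\partial_y^m(q\cos2^jy)$ is bounded by an absolute constant for $m\le3$, and $|y|/\sqrt\gamma\le\sqrt\gamma$. Estimate (13) follows.

We first consider the motion in $x$. We call $\partial_x\log U(\cdot,y_n)$, computed with $\gamma=\gamma_n$, the *slope* at time $n$. By (10), $x_{n+1}-x_n$ equals $\kappa_n\gamma_n$ times the average of the slope under $\nu_{x_n,y_n}$. Thus $|x_{n+1}-x_n|\le\gamma_n$ and, by (11),
$$
\begin{aligned}
\text{slope}\ge s\ge0\text{ on }(x_n-\zeta,x_n+\zeta)&\ \Longrightarrow\ x_{n+1}-x_n\ge\kappa_n\gamma_n\big(s-Ce^{-\zeta^2/(4\gamma_n)}\big),\\
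\text{slope}\le0\text{ on }(x_n-\zeta,x_n+\zeta)&\ \Longrightarrow\ x_{n+1}-x_n\le Ce^{-\zeta^2/(4\gamma_n)} .
\end{aligned} \tag{14}
$$
In block $j$, let $p_i:=p+3i$. For $0\le i\le M$ we call $[p_i,p_i+1]$ the $i$-th *gate* and $[p_i+2,p_{i+1}]$ the $i$-th *ramp*. A gate is *closed* when its slope is non-positive.

**Lemma 4.** *Let $n\ge n_0$ and $|y_n|\le\gamma_n$. In block $j$, for $0\le i\le M$:*

1. *the slope on the $i$-th ramp is at least $\delta^3$;*
2. *if $q_j(n)\le Q_i-\delta^2$, the $i$-th gate is closed;*
3. *if $Q_i+\delta^2\le q_j(n)\le Q_i+2\delta^2$, the slope on $[p_i,p_{i+1}]$ is at least $\delta^3$.*

*Proof.* Write $\chi=\chi_j(y_n)$. On the three unit segments of $[p_i,p_{i+1}]$, the derivative $\partial_xw(x,\chi)$ equals, respectively,
$$
(2a-b_i)(\chi-Q_i),\qquad\delta^2-(2a-b_{i+1})(\chi-Q_i),\qquad\delta^2,
$$
and $a/2\le2a-b_k\le7a/2$ for all $k$. Part 1 now follows from (8).

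For $n\in W_j$ and $j_0$ large, (13) gives $|\chi-q_j(n)|\le\delta^2/2$. This proves part 2 for such $n$. Under the hypothesis of part 3, it shows that the three derivatives are at least $a\delta^2/4\ge2\delta^3$, which proves that part. Finally, if $q_j(n)<0.3$, then $\chi\le0.3+C\sqrt{\gamma_{n_0}}\le1/3$ for $n_0$ large. This completes part 2. ∎

We now turn to the motion in $y$, measured by $z_n:=|y_n|/\gamma_n$.

**Lemma 5.** *Let $n\ge n_0$ and $z_n\le1$. Then $z_{n+1}\le2z_n$, and moreover:*

1. *if $b\ge0$ on $[x_n-\frac12,x_n+\frac12]$, then $z_{n+1}\le z_n$;*
2. *if $n\in W_j$ and $|x_n-p_i|\le3\delta$ in block $j$, with $1\le i\le M$, then, with $q=q_j(n)$,*
$$
z_{n+1}\le\Big(1-\kappa_nb_i\frac{\psi(q)}{w_{3i}(q)}+C\delta\Big)z_n .
$$

*Proof.* The function $l_n$ is even in $y$. By the mean value theorem, $y_{n+1}=(1+\kappa_nh)y_n$, where $h=-\gamma_n\partial_y^2l_n(x_n,\bar y)$ for some $|\bar y|\le\gamma_n$. By Lemma 1, $1+\kappa_nh>0$. Therefore
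$$
z_{n+1}=(1+\kappa_nh)(1+1/n)^\beta z_n .
$$
Differentiate the logarithm of (10) twice and discard the negative square term. With $\nu=\nu_{x_n,\bar y}$, this gives
$$
h\le\gamma_n(\log f_{\gamma_n})''(\bar y)+\int\frac{\gamma_n\partial_y^2U}{U}\,\mathrm d\nu .
$$
In block $j$ the integrand is $\gamma_n\chi_j''\,b/w$, and $|b/w|\le3a_*$. We choose $a_*$ so small that the error in (13) contributes at most $\sqrt{\gamma_n}/12$. Then (12) yields
$$
h\le-\frac{\sqrt{\gamma_n}}4-\int\frac{b(x')\,\psi(q_j(n))}{w(x',\chi_j(\bar y))}\,\nu(\mathrm dx'). \tag{15}
$$
Here $j$ is the index of the block containing $x'$, and the integrand is zero for $x'\le0$.

In particular $h\le3a_*$, which gives $z_{n+1}\le2z_n$. Under the hypothesis of part 1, (11) and (15) give $h\le-\sqrt{\gamma_n}/5$. This suffices for $n_0$ large, because $n\kappa_n\sqrt{\gamma_n}\to\infty$.

For part 2, note that $\sqrt{\gamma_n}$, $1/n$ and $\nu(|x'-x_n|\ge\delta)$ are all $O(\delta)$ on $W_j$. For $|x'-p_i|\le4\delta$, the integrand in (15) is $b_i\psi(q)/w_{3i}(q)+O(\delta)$. The claim follows. ∎

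### 4.4 Following the iterates

For block $j$, define the following sets of times:
$$
\begin{aligned}
\text{transfer }i&:=\{n:\ Q_i-\delta^2\le q_j(n)<Q_i+2\delta^2\},&&0\le i\le M,\\
\text{stay }i&:=\{n:\ Q_{i-1}+2\delta^2\le q_j(n)<Q_i-\delta^2\},&&1\le i\le M .
\end{aligned}
$$
They alternate and are contained in $W_j$. The inverse of $q_j$ is $t(q)=4^{j/\beta}\{2\log(1/q)\}^{-1/\beta}$. On $[0.3,0.7]$ we have $t'\asymp4^{j/\beta}$, and $\log t$ and $\log t'$ are Lipschitz uniformly in $j$.

*Step 1: initialisation.* We find a time $n_1\ge n_0$, independent of $j_0$, such that
$$
x_{n_1}\le-1,\qquad z_{n_1}\le1 .
$$
In Case 1, take $\theta_1=(-n_0,0)$ and $n_1=n_0$. By symmetry, $y_n=0$ for all $n$.

In Case 2, choose $R\ge1$ such that $K$ can be translated into $[-R'-2R,-R']\times[-R,R]$, where $R'$ is still to be fixed. Consider the one-dimensional recursion for the objective $|y|$,
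$$
\tilde y_{n+1}=\tilde y_n+\kappa_n\gamma_n(\log f_{\gamma_n})'(\tilde y_n),\qquad\tilde y_1=y_1 .
$$
Its maps are odd, increasing and Lipschitz, by Lemma 1. The function $\log f_\gamma$ is concave, because a convolution of log-concave functions is log-concave (Prékopa, 1973). Hence $|\tilde y_n|$ is non-increasing and, by (12), for $n\ge n_0$,
$$
|\tilde y_{n+1}|\le|\tilde y_n|-\tfrac13\kappa_n\sqrt{\gamma_n}\min\{|\tilde y_n|,\sqrt{\gamma_n}\}\le\Big(1-\frac{\kappa_n\gamma_n}{3R}\Big)|\tilde y_n| .
$$
As $\kappa_n\gamma_n\ge\kappa_1n^{-\alpha-\beta}$ and $\alpha+\beta<1$, there is $n_1\ge n_0$ such that $|\tilde y_{n_1}|\le\gamma_{n_1}/2$ whenever $|y_1|\le R$.

Now let $R'\to\infty$. For $n\le n_1$ we have $x_n\le-R'+n_1$, and $l=|x|+|y|$ on $\{x\le0\}$. By (3), the contribution of $\{x>0\}$ to the first $n_1$ updates tends to zero. Thus $y_{n_1}-\tilde y_{n_1}\to0$, uniformly in $\theta_1\in K$ and in $j_0$. We fix $R'$ large enough that the two required inequalities hold.

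Steps 2 and 3 form a single induction on $n\ge n_1$. Step 2 locates $x_{n+1}$, given that $z_k\le1$ for $n_1\le k\le n$. Step 3 proves that $z_{n+1}\le1$, given the same bounds and the positions of $x_k$ for $k\le n$.

*Step 2: motion along the axis.* We claim that:

- before the first transfer, $x_n\le1/4$, and $|x_n|\le1/4$ when that transfer begins;
- during transfer $i$ of a block, $p_i-1/4\le x_n\le p_{i+1}+1/4$;
- from the end of transfer $i$ of block $j$ until the next transfer begins, $|x_n-p_{i+1}|\le3\delta_j$.

We start with a trapping property. Let $k$ be the right end of a ramp of block $j$, let $\zeta=\delta_j$, and consider times $n\ge\min W_j$. Alternatively, let $k=0$ and $\zeta=1/12$, and consider times $n\ge n_1$. In both situations the slope on $[k-1,k]$ is at least $\zeta^3$. If $n_0$ and $j_0$ are large, the steps have length at most $\zeta$, and the errors $Ce^{-\zeta^2/(4\gamma_n)}$ in (14) have sum less than $\zeta^3/2$. Two facts follow.

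(a) Once $x_n\ge k-\zeta$, the sequence stays in $[k-2\zeta,\infty)$. Indeed, on $[k-2\zeta,k-\zeta]$ it moves to the right.

(b) If $x_n\le k$, the sequence stays in $(-\infty,k+3\zeta]$ while the gate $[k,k+1]$ is closed. Indeed, it is at most $k+2\zeta$ just after crossing $k+\zeta$, and its subsequent moves to the right, while in $[k+\zeta,k+3\zeta]$, add up to less than $\zeta$.

From time $n_1$, and as long as $x_n\le-1/12$, (14) gives $x_{n+1}-x_n\ge\kappa_n\gamma_n/2$. So the sequence reaches $-1/12$ before a time $n_2$ that is independent of $j_0$. We take $j_0$ so large that $\min W_{j_0}>n_2$. The first gate is closed until the first transfer, and the first claim follows from (a) and (b).

Consider now transfer $i$ of block $j$, which by induction starts with $|x_n-p_i|\le1/4$. The lower bound in the second claim follows from (a). By Lemma 4, the gate starting at $p_{i+1}$ is closed until the next transfer begins. (When $i=M$, this gate belongs to the next block.) Hence (b) gives the upper bounds in the second and third claims.

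While $Q_i+\delta^2\le q_j(n)<Q_i+2\delta^2$, the slope is at least $\delta^3$ on all of $[p_i-1,p_{i+1}]$. For $i=0$ this uses the fact that $\delta_j$ decreases with $j$. There are at least $c\,\delta^24^{j/\beta}$ such times. At each of them, (14) gives $x_{n+1}-x_n\ge\kappa_n\gamma_n\delta^3/2$, unless $x_n>p_{i+1}-\delta$. These lower bounds add up to at least
$$
c\,\delta^5\,4^{j(1-\alpha-\beta)/\beta},
$$
which exceeds $4$ for $j_0$ large. So the sequence reaches $p_{i+1}-\delta$ by the end of the transfer, and (a) completes the third claim.

*Step 3: attraction to the axis.* Only Case 2 needs an argument. Since $b_1=a-\mu>0$, we have $b\ge0$ on $(-\infty,4]$, and on $[p-1,p+4]$ for the starting point $p$ of every block. By Step 2 and part 1 of Lemma 5, $z_n$ does not increase before the first transfer, between two blocks, or during transfer $0$ of a block.

The remaining times of block $j$ split into groups of the form
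$$
\text{stay }i,\quad\text{transfer }i,\quad\text{stay }i+1,\quad\text{transfer }i+1,\qquad i\text{ odd}.
$$
Fix one group. Let $\kappa$ be the value of $\kappa_n$ at its first time, and put
$$
N:=\delta\,t'(Q_i),\qquad\rho:=\psi(Q_i)/w_{3i}(Q_i).
$$
Since $0.54\le\psi\le0.74$ on $[1/3,2/3]$, (8) gives $\rho\in[1/2,1]$. Each stay contains $N(1+O(\delta))$ times, and each transfer contains $O(\delta N)$ times. Throughout the group, $\kappa_n=\kappa(1+O(\delta))$ and $q_j(n)=Q_i+O(\delta)$. Moreover $w_{3i}$ and $w_{3i+3}$, evaluated at $q_j(n)$, both equal $w_{3i}(Q_i)+O(\delta)$.

By Lemma 5, we therefore have $z_{n+1}\le e^{\ell_n}z_n$, where
$$
\ell_n:=\begin{cases}
\log\{1-\kappa\rho(a-\mu)\}+C\delta&\text{during stay }i,\\
\log\{1+\kappa\rho(a+\mu)\}+C\delta&\text{during stay }i+1,\\
\log2&\text{during the transfers.}
\end{cases}
$$
Using $\mu\le\kappa a^2/24$, the sum of $\ell_n$ over the group is at most
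$$
\begin{aligned}
N\Big[\log\big\{(1+\kappa\rho\mu)^2-\kappa^2\rho^2a^2\big\}+C\delta\Big]
&\le N\Big[3\kappa\mu-\frac{\kappa^2a^2}4+C\delta\Big]\\
&\le N\Big[-\frac{\kappa^2a^2}{8}+C\delta\Big].
\end{aligned}
$$
This is negative for $j_0$ large, because $\kappa a\ge\mu\ge j^{-2}$ and $\delta\le j^{-5}$. For the same reason, $\ell_n<0$ during stay $i$. All later terms of the group are positive, so every partial sum is negative as well. Hence $z_n$ never exceeds its value at the start of the group. This closes the induction.

*Step 4: conclusion.* By Step 2 and (9), for every large $j$ and every $n>\max W_j$,
$$
l(\theta_n)\ge-1+\frac14\sum_{j'\in J,\ j'\le j}\mu_{j'} .
$$
Comparing with (7) gives $\liminf_nl(\theta_n)/S_n>0$. ∎

## 5 Proof of Theorem 3

Lemma 2 applies with $\varepsilon_n=\sigma_n\xi_n/\sqrt{\gamma_n}$, and $\|\varepsilon_n\|^2=O(n^{\beta-2})$ is summable. It is therefore enough to prove that, almost surely,
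$$
\sum_n\frac{(\operatorname{tr}H_n)_+}{n}<\infty. \tag{16}
$$
Since $H_n$ is bounded, (4) already gives $\sum_{k\le n}\|v_k\|^2=O(\log n)$. Summing over dyadic ranges, we obtain
$$
\sum_kk^{-1/5}\|v_k\|^2<\infty. \tag{17}
$$
Let $m=m_n:=\lceil n^{1/5}\rceil$, and let $\eta\in(0,1/4)$ be a small constant, chosen below. We call the time $n$ *quiet* if $\sum_{k=n}^{n+m-1}\|v_k\|\le\eta/m$.

*Step 1: few times are not quiet.* If $n$ is not quiet, the Cauchy–Schwarz inequality gives $\sum_{k=n}^{n+m-1}\|v_k\|^2\ge\eta^2/m^3$. Each index $k$ belongs to at most $m_k$ of these ranges, all of which have $k/2\le n\le k$. Hence, by (17),
$$
\sum_{n\text{ not quiet}}\frac1n\le\frac{2}{\eta^2}\sum_k\frac{m_k^4}{k}\|v_k\|^2<\infty. \tag{18}
$$

*Step 2: a quiet time is unlikely to have large curvature.* Fix a large $n$ and condition on all $\xi_k$ with $k\ne n-1$. This determines $\bar\theta:=T_{n-1}(\theta_{n-1})$ and $\bar H:=H_{\gamma_n}(\bar\theta)$. Let $\lambda_n$ be the largest eigenvalue of $\bar H$, with unit eigenvector $\mathbf e$, and suppose that $\lambda_n\ge n^{-1/60}$.

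If $n$ is quiet, then for $n\le k\le n+m$,
$$
\|\theta_k-\bar\theta\|\le\frac{\eta\sqrt{\gamma_n}}m+\frac{m+1}{n-1}\le\frac{2\eta\sqrt{\gamma_n}}{m}.
$$
Let $B$ be the ball of this radius centred at $\bar\theta$. By Lemma 1, for $\eta$ small and $n$ large,
$$
\|H_{\gamma_k}(\theta)-\bar H\|\le C\Big(\frac\eta m+\frac mn\Big)\le\frac1{4m},\qquad\theta\in B,\quad n\le k\le n+m .
$$

Take two values of $\xi_{n-1}$ that differ by $t\mathbf e$ and that both make $n$ quiet. The difference $\Delta_k$ between the two resulting sequences satisfies
$$
\Delta_n=\sigma_{n-1}t\,\mathbf e,\qquad\Delta_{k+1}=(I+\bar H+R_k)\Delta_k,\qquad\|R_k\|\le\frac1{4m},
$$
for $n\le k<n+m$. The matrix $I+\bar H$ is positive definite, so its norm is $1+\lambda_n$. Expanding the product, we get
$$
\|\Delta_{n+m}\|\ge\sigma_{n-1}|t|\Big\{2(1+\lambda_n)^m-\Big(1+\lambda_n+\frac1{4m}\Big)^m\Big\}\ge\frac12\sigma_{n-1}|t|(1+\lambda_n)^m .
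$$
Both sequences end in $B$, so $\|\Delta_{n+m}\|\le1$. It follows that
$$
|t|\le t_n:=2\exp\big(n^{1/6}-\tfrac12n^{11/60}\big).
$$
Thus the values of $\xi_{n-1}$ that make $n$ quiet meet each line parallel to $\mathbf e$ in a set of diameter at most $t_n$. By Fubini's theorem,
$$
\mathbb P\big(n\text{ is quiet and }\lambda_n\ge n^{-1/60}\big)\le Ct_n ,
$$
and the right-hand side is summable.

*Step 3: conclusion.* By the Borel–Cantelli lemma, almost surely every sufficiently large quiet time has $\lambda_n<n^{-1/60}$. At such a time $\|H_n-\bar H\|\le1/(4m)$, so $\operatorname{tr}H_n\le Cn^{-1/60}$. Together with (18) and the boundedness of $H_n$, this proves (16). ∎

## 6 Discussion

### 6.1 Monte Carlo error

Theorems 2 and 3 show that the ideal algorithm and an extremely small perturbation of it can behave in opposite ways. On the same coercive objective, and from every point of a ball, the first escapes to infinity while the second is almost surely bounded. The ideal recursion is therefore not always a guide to its approximations.

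Theorem 3 concerns independent additive noise. The error of an importance sampling implementation depends on the current point, and does so discontinuously when $l$ is discontinuous. Our coupling does not cover it, and it would be useful to know for which sample sizes the same conclusion holds.

### 6.2 Dimension one and bounded runs

Theorems 1 and 3 hold in every dimension, but Theorem 2 needs a direction transverse to the motion. We do not know whether the algorithm can climb to infinity when $d=1$.

The objectives of Theorem 2 are locally Lipschitz and are built for the given schedule, with finer oscillations placed further from the origin. When $S^{(2)}_\infty=\infty$, we leave open whether $l_n(\theta_n)$ can also fail to converge along *bounded* runs issued from a set of positive measure.

## Appendix A. Notation

- $\phi$ is the standard Gaussian density, $I$ is the identity matrix, and $\operatorname{Leb}$ is Lebesgue measure.
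- $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\succeq$ is the positive semi-definite order.
- $t_+:=\max\{t,0\}$.
- $c$ and $C$ are positive constants that may change from line to line. Outside Section 4 they may depend on $d$, $C_l$ and the schedules. We write $a\asymp b$ when $cb\le a\le Cb$. The constants implicit in Theorem 1 also depend on $l$ and $\theta_1$.
- A function $l$ is coercive if $l(\theta)\to+\infty$ as $\|\theta\|\to\infty$.
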